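# A Short Convergence Proof for SIGNGD with Error Feedback and Lazy Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract:** LE-SIGNGD, due to Deng, Sun, Liu, and Li, combines one-bit gradients, error feedback, and skipped uploads. Its convergence theorem gives an $o(1/K)$ rate on smooth nonconvex problems. We give a short proof that needs no Lyapunov function and has no auxiliary parameters to tune. Summed over the whole run, a Pythagorean inequality for the sign compressor bounds the messages by the gradients, whatever the server does. This separates the effect of compression from that of skipping. We recover the theorem for every parameter choice allowed by the original proof, and for skipping thresholds larger by a factor of the order of the dimension. We treat the recursion analyzed in the original proof. The original pseudocode differs from it in one line, and we show by an example that the theorem is false for that variant.

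**Key words:** distributed learning; error feedback; lazy aggregation; convergence analysis

## 1 Introduction

Suppose that $M$ workers and one server cooperate to solve

$$\min_{\boldsymbol\omega\in\mathbb R^d} f(\boldsymbol\omega),\qquad f:=\sum_{m=1}^M f_m, \tag{1}$$

where $f_m$ is known only to worker $m$ and need not be convex. Gradient descent asks every worker for a full gradient at every iteration. The LE-SIGNGD method of Deng et al. [1] asks only for a scaled sign vector, and only when that vector has changed enough. The main result of Ref. [1], its Theorem 2, states that for a suitable step size and suitable skipping thresholds,

$$\min_{0\le k\le K}\|\boldsymbol\omega^{k+1}-\boldsymbol\omega^k\|^2=o(1/K),\qquad \min_{0\le k\le K}\|\nabla f(\boldsymbol\omega^k)\|^2=o(1/K). \tag{2}$$

The original proof controls the compression error and the skipping error together, one iteration at a time. It uses a Lyapunov function with $D+1$ undetermined weights, where $D$ is the memory of the skipping rule. Young's inequality adds four parameters, and a system of $D+2$ inequalities must then be shown to be solvable. This paper proves Formula (2) without these devices.

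### 1.1 Related work

**Communication bits.** Error feedback for one-bit gradients goes back to Ref. [2]. Its analysis through an error-corrected iterate, and the contraction property of the scaled sign, come from Refs. [3, 4]. Reference [5] removed the bounded-gradient assumption by bounding accumulated residuals by accumulated gradients, as the first half of our Lemma 1 does. Tight Lyapunov analyses for strongly convex problems appear in Ref. [6]. The Pythagorean identity for projections is classical, and Ref. [7] applies it to a different error-feedback recursion. These works do not treat lazy aggregation.

**Communication rounds.** The skipping rule and its Lyapunov analysis originate with the Lazily Aggregated Gradient (LAG) method [8]. Reference [9] gives a much simpler theory of lazy aggregation with compression, but it changes both the rule and the feedback mechanism, so it does not cover LE-SIGNGD. We know of no earlier proof of Formula (2) for LE-SIGNGD other than that of Ref. [1]. Comparing the norms of entire sequences, as we do, is the small-gain viewpoint of control theory. It was used in optimization in, e.g., Refs. [10, 11].

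### 1.2 Our contribution

(1) We prove Formula (2) from two short lemmas and one descent estimate (Theorem 1). The descent estimate is essentially Lemma 4 of Ref. [1], and we rederive it. The new step is to bound the energy of the compressed messages before considering the server at all. The estimates then follow one from another, and no coupled system arises.

(2) The parameter condition is explicit, and no parameter choice of Ref. [1] is lost (Proposition 1). The admissible sum of the skipping weights grows from order $1/(Md^2)$ to order $1/(Md)$.

(3) The proof in Ref. [1] updates every residual at every iteration, whereas its pseudocode freezes the residual of a worker that skips. We show that the frozen variant can stall for all parameter values (Proposition 2). The theorem must therefore be read as a statement about the recursion in the proof.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell_1$-norm. The sign acts on each coordinate, with any convention $\operatorname{sign}(0)\in\{-1,0,1\}$. The norm of a finite family of vectors is the Euclidean norm of their concatenation.

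## 2 Sign Compression with Error Feedback

### 2.1 Algorithm development

The compressor is

$$\mathcal C(\boldsymbol x):=\frac{\|\boldsymbol x\|_1}{d}\operatorname{sign}(\boldsymbol x).$$

Worker $m$ starts with the residual $\boldsymbol e_m^0=\mathbf 0$. On receiving $\boldsymbol\omega^k$, it computes

$$\boldsymbol g_m^k=\nabla f_m(\boldsymbol\omega^k)+\boldsymbol e_m^k,\qquad \boldsymbol e_m^{k+1}=\boldsymbol g_m^k-\mathcal C(\boldsymbol g_m^k). \tag{3}$$

### 2.2 Theoretical guarantee

**Assumption 1 (smoothness)** Each $f_m$ is differentiable, $\nabla f$ is $L$-Lipschitz with $L>0$, and $f^*:=\inf f$ is finite.

**Assumption 2 (alignment)** $\langle\nabla f_i(\boldsymbol\omega),\nabla f_j(\boldsymbol\omega)\rangle\ge0$ for all $i$, $j$, and $\boldsymbol\omega$.

These correspond to Assumptions 1 and 3 of Ref. [1], which also takes $f^*$ to be finite. We do not need the individual $\nabla f_m$ to be Lipschitz. Put

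$$q:=\sqrt{1-1/d},\qquad b:=\frac{q}{1-q}=d-1+\sqrt{d(d-1)}\le 2d-\frac32 .$$

Fix a horizon $K$. With $k$ running over $0,\dots,K$, let $G$, $E$, and $S$ be the norms of the gradients, the residuals, and the sign messages:

$$G^2:=\sum_k\|\nabla f(\boldsymbol\omega^k)\|^2,\qquad E^2:=\sum_{k,m}\|\boldsymbol e_m^k\|^2,\qquad S^2:=\sum_{k,m}\|\mathcal C(\boldsymbol g_m^k)\|^2 .$$

**Lemma 1 (compression)** Under Assumption 2, for any sequence $\{\boldsymbol\omega^k\}$, Eq. (3) gives

$$E\le bG,\qquad S^2\le(1+2b)G^2 .$$

## 3 Lazily Aggregated Method

### 3.1 Lazily aggregated algorithm

Fix a step size $\gamma>0$ and weights $\alpha_1,\dots,\alpha_D\ge0$, and set $\boldsymbol\omega^k:=\boldsymbol\omega^0$ for $k<0$. The server stores one vector $\boldsymbol h_m^k$ per worker, with $\boldsymbol h_m^{-1}=\mathbf 0$. Iteration $k$ of LE-SIGNGD has three steps.

1. Every worker performs Eq. (3).
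2. Worker $m$ skips its upload, so that $\boldsymbol h_m^k=\boldsymbol h_m^{k-1}$, if
$$\|\mathcal C(\boldsymbol g_m^k)-\boldsymbol h_m^{k-1}\|^2\le\frac1{\gamma^2M^2}\sum_{j=1}^D\alpha_j\|\boldsymbol\omega^{k+1-j}-\boldsymbol\omega^{k-j}\|^2. \tag{4}$$
Otherwise it uploads, and $\boldsymbol h_m^k=\mathcal C(\boldsymbol g_m^k)$.
3. The server sets $\boldsymbol\omega^{k+1}=\boldsymbol\omega^k-\gamma\boldsymbol h^k$, where $\boldsymbol h^k:=\sum_m\boldsymbol h_m^k$.

**Remark 1** This is the recursion analyzed in Ref. [1], whose Formulas (23), (43), and (50) apply Eq. (3) to all workers. Algorithm 2 of Ref. [1] instead prints $\boldsymbol e_m^{k+1}=\boldsymbol e_m^k$ for a worker that skips. Section 4 deals with that variant. Updating a residual costs no communication.

### 3.2 Convergence analysis

Suppose that at most $\mu M$ workers skip in any one iteration. The value $\mu=1$ is always valid. Define

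$$a:=\mu\Big(\sum_{j=1}^D\alpha_j\Big)^{1/2},\qquad \kappa:=\frac{\sqrt{M(1+2b)}}{1-a},\qquad \lambda:=L\gamma .$$

The error caused by skipping is $\boldsymbol r^k:=\sum_m\mathcal C(\boldsymbol g_m^k)-\boldsymbol h^k$. Let $R$ and $H$ be the norms of the families $\{\boldsymbol r^k\}_{k=0}^K$ and $\{\boldsymbol h^k\}_{k=0}^K$.

**Lemma 2 (skipping)** Under Assumption 2, if $a<1$, then

$$R\le aH,\qquad H\le\kappa G .$$

**Theorem 1** Under Assumptions 1 and 2, suppose that

$$a<1,\qquad\lambda<1,\qquad \theta:=1-a^2\kappa^2-\frac{Mb^2\lambda^2}{1-\lambda}>0. \tag{5}$$

Then the iterates of LE-SIGNGD satisfy

$$\frac1{\gamma^2\kappa^2}\sum_{k=0}^\infty\|\boldsymbol\omega^{k+1}-\boldsymbol\omega^k\|^2\le\sum_{k=0}^\infty\|\nabla f(\boldsymbol\omega^k)\|^2\le\frac{2(f(\boldsymbol\omega^0)-f^*)}{\gamma\theta}, \tag{6}$$

and both rates in Formula (2) hold.

**Remark 2** Formula (5) holds whenever

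$$\gamma\le\frac1{4Ld\sqrt M},\qquad\sum_{j=1}^D\alpha_j\le\frac1{25Md}.$$

Indeed, then $a\le1/5$, $a\kappa\le1/2$, $\lambda\le1/4$, and $Mb^2\lambda^2\le1/4$, so that $\theta\ge5/12$.

Theorem 1 and Remark 2 establish Theorem 2 of Ref. [1], whose statement leaves the parameters unspecified. The next result, which is not needed for that purpose, shows that we also lose none of the parameter choices in its proof. Call $\gamma$ and $\{\alpha_j\}$ *admissible* if they satisfy the conditions of that proof, which are restated as Formula (9) in the Appendix.

**Proposition 1 (choice of parameters)** Under Assumptions 1 and 2, let $\gamma$ and $\{\alpha_j\}$ be admissible.

(i) If $M,d\ge2$, then Formula (5) holds. Moreover, $a^2<1/[4M(d-1)(2d-1)]$.

(ii) In the degenerate cases $M=1$ or $d=1$, Formula (2) still holds.

## 4 Counterexample for Frozen Residuals

**Proposition 2** Modify the algorithm so that a worker that skips sets $\boldsymbol e_m^{k+1}=\boldsymbol e_m^k$. For $M=4$ and $d=12$, there are convex functions $f_m$ with Lipschitz gradients that satisfy Assumptions 1 and 2 and have the following property. For every $\gamma$ and $\{\alpha_j\}$, the iterates started at $\boldsymbol\omega^0=\mathbf 0$ never move, although $\nabla f(\mathbf 0)\ne\mathbf 0$.

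In the example, the compressed gradients of the workers cancel. Reference [12] used this device to stall compressed gradient descent without error feedback. Here the gradients are also aligned, and the residuals freeze before they can change a sign.

## 5 Conclusion

Over a whole run of LE-SIGNGD, the residuals, the messages, and the skipping errors are each bounded by a fixed multiple of the gradients. One telescoping sum then bounds the gradients and gives the $o(1/K)$ rate. The residuals must be updated in skipped rounds too, since otherwise the method can stall.

## Appendix

### Proof of Lemma 1

For $\boldsymbol x\in\mathbb R^d$, let $s:=\|\boldsymbol x\|_1^2/d$. Then $\langle\boldsymbol x,\mathcal C(\boldsymbol x)\rangle=s$ and $\|\mathcal C(\boldsymbol x)\|^2\le s$, so $\|\boldsymbol x-\mathcal C(\boldsymbol x)\|^2\le\|\boldsymbol x\|^2-s$. Since $s\ge\|\boldsymbol x\|^2/d$ and $s\ge\|\mathcal C(\boldsymbol x)\|^2$, we get

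$$\|\boldsymbol x-\mathcal C(\boldsymbol x)\|^2\le q^2\|\boldsymbol x\|^2,\qquad \|\boldsymbol x-\mathcal C(\boldsymbol x)\|^2+\|\mathcal C(\boldsymbol x)\|^2\le\|\boldsymbol x\|^2. \tag{7}$$

Assumption 2 gives $\sum_m\|\nabla f_m\|^2\le\|\nabla f\|^2$. By the triangle inequality, the family $\{\boldsymbol g_m^k\}$ therefore has norm at most $G+E$. The family $\{\boldsymbol e_m^{k+1}\}$ has norm at least $E$, because $\boldsymbol e_m^0=\mathbf 0$. Summing Formula (7) over all $\boldsymbol x=\boldsymbol g_m^k$ yields

$$E\le q(G+E),\qquad E^2+S^2\le(G+E)^2 .$$

The first inequality is $E\le bG$. The second then gives $S^2\le G^2+2GE\le(1+2b)G^2$. ■

### Proof of Lemma 2

Only the workers that skip contribute to $\boldsymbol r^k$, and each contribution obeys Formula (4). Hence

$$\|\boldsymbol r^k\|^2\le\mu^2\sum_{j=1}^D\alpha_j\|\boldsymbol h^{k-j}\|^2,$$

where $\boldsymbol h^i:=\mathbf 0$ for $i<0$. Summing over $k$ gives $R\le aH$. Since $\boldsymbol h^k=\sum_m\mathcal C(\boldsymbol g_m^k)-\boldsymbol r^k$, the Cauchy–Schwarz inequality and Lemma 1 give

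$$H\le\sqrt M\,S+R\le\sqrt{M(1+2b)}\,G+aH,$$

that is, $H\le\kappa G$. ■

### Proof of Theorem 1

Let $\boldsymbol e^k:=\sum_m\boldsymbol e_m^k$ and $\boldsymbol\nu^k:=\boldsymbol\omega^k-\gamma\boldsymbol e^k$. By Eq. (3),

$$\boldsymbol\nu^{k+1}=\boldsymbol\nu^k-\gamma\boldsymbol u^k,\qquad\boldsymbol u^k:=\nabla f(\boldsymbol\omega^k)-\boldsymbol r^k .$$

Smoothness gives $f(\boldsymbol\nu^{k+1})\le f(\boldsymbol\nu^k)-\gamma\langle\nabla f(\boldsymbol\nu^k),\boldsymbol u^k\rangle+\frac{\gamma\lambda}2\|\boldsymbol u^k\|^2$ and $\|\nabla f(\boldsymbol\nu^k)-\nabla f(\boldsymbol\omega^k)\|\le\lambda\|\boldsymbol e^k\|$. Therefore

$$\begin{aligned}\frac2\gamma\big(f(\boldsymbol\nu^k)-f(\boldsymbol\nu^{k+1})\big)&\ge2\langle\nabla f(\boldsymbol\omega^k),\boldsymbol u^k\rangle-\lambda\|\boldsymbol u^k\|^2-2\lambda\|\boldsymbol e^k\|\|\boldsymbol u^k\|\\&=\|\nabla f(\boldsymbol\omega^k)\|^2-\|\boldsymbol r^k\|^2+(1-\lambda)\|\boldsymbol u^k\|^2-2\lambda\|\boldsymbol e^k\|\|\boldsymbol u^k\|.\end{aligned} \tag{8}$$

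By completing the square, the last two terms together are at least $-\lambda^2\|\boldsymbol e^k\|^2/(1-\lambda)$. Sum over $k$, and use $\boldsymbol\nu^0=\boldsymbol\omega^0$, $\sum_k\|\boldsymbol e^k\|^2\le ME^2$, and the two lemmas:

$$\frac2\gamma\big(f(\boldsymbol\omega^0)-f^*\big)\ge G^2-R^2-\frac{M\lambda^2}{1-\lambda}E^2\ge\theta G^2 .$$

As $H\le\kappa G$ and $K$ is arbitrary, Formula (6) follows. Finally, any summable sequence $x_k\ge0$ satisfies

$$\frac K2\min_{0\le k\le K}x_k\le\sum_{k\ge K/2}x_k\to0,$$

which gives Formula (2). ■

This completes the proof of the convergence theorem. The two remaining proofs concern only the comparison with Ref. [1].

### Proof of Proposition 1

**The conditions of Ref. [1].** Let $\delta\in(0,1)$ satisfy $\|\boldsymbol x-\mathcal C(\boldsymbol x)\|^2\le(1-\delta)\|\boldsymbol x\|^2$ for all $\boldsymbol x$. Put $\tilde c_1:=1-\delta/2$ and $\tilde c_2:=(1-\delta)(2-\delta)/\delta$. The original proof chooses $\rho,\eta_1,\eta_2>0$ and weights $\tau,\beta_1,\dots,\beta_D$. Write $\beta_{D+1}:=0$ and

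$$p:=\rho\gamma,\qquad\beta:=2\gamma\beta_1,\qquad w:=(1+1/\eta_1)M\beta,\qquad t:=(1+\eta_1)\beta+p+\lambda-1 .$$

Take $\mu$ to be the largest fraction of workers that skip in one iteration. After rescaling, Formula (54) of Ref. [1] reads

$$\begin{cases}t(1+\eta_2)+\tilde c_2(w+2\tau/\gamma)<1,\\ (1-\tilde c_1)\,2\tau/\gamma\ge(1+\tilde c_1)w+M\lambda^2/p,\\ 2\gamma(\beta_j-\beta_{j+1})\ge(1+t+t/\eta_2)\mu^2\alpha_j,\quad 1\le j\le D,\\ t\ge0 .\end{cases} \tag{9}$$

We have made two requirements of that proof explicit. It needs $t\ge0$ to substitute its Formula (48), and it needs the first inequality to be strict in its Formula (57). Its concrete parameter choice is the case $t=0$.

Put $P:=M\tilde c_2/(1-\tilde c_1)$ and $y:=P\lambda^2/p$. Summing the third line over $j$, eliminating $\tau$ from the first two lines, and using the definition of $t$, we obtain in turn

$$\beta\ge(1+t+t/\eta_2)a^2,\qquad t(1+\eta_2)+2P\beta+y<1,\qquad p+\beta\le1-\lambda+t. \tag{10}$$

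The first and third of these imply $a<1$.

**The size of $P$.** If $\boldsymbol x$ has no zero entry, then $\|\boldsymbol x-\mathcal C(\boldsymbol x)\|^2=\|\boldsymbol x\|^2-\|\boldsymbol x\|_1^2/d$. Letting $\boldsymbol x\to(1,0,\dots,0)$ shows that $\delta\le1/d$. Hence

$$P=2M\Big(\frac1\delta-1\Big)\Big(\frac2\delta-1\Big)\ge2M(d-1)(2d-1)=Mb^2+M\big(\sqrt{d(d-1)}-d+1\big)^2. \tag{11}$$

Let $d\ge2$. Formula (10) gives $2Pa^2<1$, which proves the bound on $a^2$ in (i). Put $N:=M(4d-2)\ge6$. Then $P\ge N\ge M(1+2b)$, so

$$\sqrt{2P}\,(1-a)>\sqrt{2N}-1\ge\sqrt N\ge\sqrt{M(1+2b)} .$$

Thus $\kappa^2\le2P$ whenever $d\ge2$.

**Part (i).** Formula (10) now gives $a^2\kappa^2+y+t<1$. The last term of Formula (11) is at least $2(\sqrt2-1)^2>1/4$, so $Mb^2\le P-1/4$. Using $p\le1-\lambda+t$ and $y\le1-t$, we have

$$P\lambda^2=yp\le y(1-\lambda)+t(1-t)=(y+t)(1-\lambda)+t(\lambda-t)\le(y+t)(1-\lambda)+\frac{\lambda^2}4 .$$

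Therefore $0<Mb^2\lambda^2\le(y+t)(1-\lambda)$. It follows that $\lambda<1$ and $\theta\ge1-a^2\kappa^2-y-t>0$.

**Part (ii).** Let $U$ be the norm of $\{\boldsymbol u^k\}_{k=0}^K$. Then $H^2\le U^2+2PG^2$. For $d\ge2$ this follows from Lemma 2 and $\kappa^2\le2P$. For $d=1$ the compressor is the identity, so $\boldsymbol h^k=\boldsymbol u^k$. Since $U\le G+R$ and $R\le aH$, Formula (10) gives

$$R^2+tU^2\le t(1+\eta_2)G^2+(1+t+t/\eta_2)R^2\le\big(t(1+\eta_2)+2P\beta\big)G^2+\beta U^2 .$$

Formula (8) holds for every step size. Sum it, using $2\lambda\|\boldsymbol e^k\|\|\boldsymbol u^k\|\le p\|\boldsymbol u^k\|^2+\lambda^2\|\boldsymbol e^k\|^2/p$ and $ME^2\le PG^2$:

$$\frac2\gamma\big(f(\boldsymbol\omega^0)-f^*\big)\ge(1-y)G^2-R^2+(\beta-t)U^2\ge\big(1-y-t(1+\eta_2)-2P\beta\big)G^2 .$$

The last coefficient is positive by Formula (10). Thus $G$ and $H\le\kappa G$ are bounded in $K$, and Formula (2) follows as before. ■

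### Proof of Proposition 2

Index the coordinates of $\mathbb R^6$ by the two-element subsets of $\{1,2,3,4\}$. At the three subsets that contain $m$, let $\boldsymbol v_m$ and $\boldsymbol w_m$ have the entries $1$ and $9$, respectively. At the other three, let them have the entries $-1$ and $-2$. Define

$$\boldsymbol z_m:=(\boldsymbol w_m,2\boldsymbol v_m)\in\mathbb R^{12},\qquad f_m(\boldsymbol\omega):=\tfrac12\max\{1+\langle\boldsymbol z_m,\boldsymbol\omega\rangle,0\}^2 .$$

Each $f_m$ is convex and nonnegative. Its gradient is Lipschitz and is everywhere a nonnegative multiple of $\boldsymbol z_m$. For $i\ne j$,

$$\langle\boldsymbol z_i,\boldsymbol z_j\rangle=(81-4\cdot18+4)+4(1-4+1)=5>0 .$$

Both assumptions therefore hold, and the minimum $f^*=0$ is attained at $-\boldsymbol z_1$. Moreover, $\nabla f_m(\mathbf 0)=\boldsymbol z_m$, and the first six entries of $\nabla f(\mathbf 0)$ equal $14$.

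Since $\|\boldsymbol z_m\|_1=45$, we have $\mathcal C(\boldsymbol z_m)=\frac{15}4(\boldsymbol v_m,\boldsymbol v_m)$. At $k=0$ the right side of Formula (4) is zero, so every worker uploads. As $\sum_m\boldsymbol v_m=\mathbf 0$, we get $\boldsymbol\omega^1=\mathbf 0$.

At $k=1$ we have $\boldsymbol g_m^1=2\boldsymbol z_m-\mathcal C(\boldsymbol z_m)$. Every entry of $2\boldsymbol z_m$ has modulus at least $4>15/4$. Hence $\boldsymbol g_m^1$ has the same signs as $\boldsymbol z_m$, and $\|\boldsymbol g_m^1\|_1=90-45=45$. Thus $\mathcal C(\boldsymbol g_m^1)=\mathcal C(\boldsymbol z_m)$, and every worker skips. The iterate, the stored messages, and the frozen residuals are all unchanged, so the same step repeats forever. ■
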